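# Sharp Sanity-Check Bounds for Leave-One-Out Cross-Validation at Every Temperature

Claude

*Autonomous unpublished manuscript*

**Abstract:** Kearns and Ron showed that for training error minimization over a class of VC dimension $d$, the leave-one-out estimate on $m$ examples has error $\tilde O(\sqrt{d/m})/\delta$ with probability $1-\delta$. We determine the worst-case error up to constant factors. For $\delta\ge d^{3/2}/\sqrt m$ it is
$$\sqrt{\frac{d+\ln(1/\delta)}{m}}+\frac{d^2}{m\delta^2}\ln\frac{e\delta\sqrt m}{d^{3/2}},$$
and for smaller $\delta$ it is $\min\{1,\sqrt{d/m}/\delta\}$. This is the zero-temperature case of a bound that we prove for Bayesian algorithms with any prior and any temperature, again with a matching lower bound. We also show that most of the error stability previously assumed of such algorithms is unnecessary. At bounded temperature it suffices that one example rarely changes the error by a large constant. If every hypothesis has error bounded away from zero, no stability assumption is needed.

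## 1 Introduction and Motivation

A learner that must assess its hypothesis without spare data usually turns to cross-validation. In the leave-one-out version, each of the $m$ examples is used to test the hypothesis learned from the others. These tests are dependent, so any guarantee must use some property of the algorithm. Early guarantees covered local rules (Rogers and Wagner [16], Devroye and Wagner [6]) and particular algorithms in the realizable case (Holden [10]).

For a class of VC dimension $d$ and an arbitrary target, the basic result is due to Kearns and Ron [11]. Their main theorem [11, Theorems 4.1 and 4.4] assumes that leave-one-out seldom falls far below the training error. It also assumes *error stability* $(\beta_1,\beta_2)$: with probability $1-\beta_1$, one more example changes the true error by at most $\beta_2$. They deduce that for training error minimization, with probability $1-\delta$, the error of the estimate is
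$$O\left(\frac1\delta\sqrt{\frac{d\ln(em/d)}{m}}\right).\tag{1}$$
For Bayesian algorithms they obtain (1) plus $O((\sqrt{\beta_1}+\beta_2)/\delta)$ [11, Theorems 4.2 and 4.6]. They call these *sanity-check bounds*. A majority-vote example shows that (1) is nearly tight when $d=1$ and $\delta\approx m^{-1/2}$.

Cornec [5] extended (1) to other cross-validation schemes, with the same order for leave-one-out. Uniform stability yields exponential tails [1, 2], but minimizers lack it, and Bayesian algorithms are guaranteed to have it only at high temperature. Nachum, Urbanke and Weinberger [13, 14] use majority vote to obtain lower bounds on the mean squared error of $k$-fold cross-validation. To our knowledge, (1) has remained the best general bound, apart from its logarithm, which chaining removes routinely. This leaves two questions. What is the true dependence on $m$, $d$ and $\delta$? And must we assume that a Bayesian algorithm has $\beta_2$ of order $\sqrt{d/m}$ in order to pass the sanity check?

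We answer both. For a temperature $T\ge0$ put $\tau=\max\{1,T\}$. Let $\varphi(x)=x^2\ln(e/x)$ for $x\le1$ and $\varphi(x)=x$ for $x\ge1$, and define
$$\rho(\tau)=\min\left\{1,\ \frac1d\,\varphi\Big(\frac{\tau d^{3/2}}{\delta\sqrt m}\Big)\right\},\qquad 
R(\tau)=\sqrt{\frac{\ln(1/\delta)}m}+\min\left\{\frac1\tau,\sqrt{\frac dm}\right\}+\frac{\rho(\tau)}\tau .\tag{2}$$

- Every training error minimizer, however it breaks ties, has leave-one-out error $O(R(1))$ with probability $1-\delta$.
- Every Bayesian algorithm with error stability $(\beta_1,\beta_2)$, where $\beta_2\le1/4$, has leave-one-out error $O(R(\tau)+\min\{\beta_2,\rho(\tau)\}+\beta_1/\delta)$ with probability $1-\delta$. At bounded temperature the first term absorbs the second, so $\beta_2=1/4$ is as good as $\beta_2=0$.
- For all $m,d,T$ and all $\delta$ below an absolute constant, error $\Omega(\min\{1,R(\tau)\})$ can occur with probability $\delta$, even under perfect error stability.

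Since $\varphi(x)\le x$, these upper bounds are never worse in order than those of [11], and they can be polynomially better. For fixed $d$ and $\delta=m^{-1/4}$, for instance, (1) gives about $m^{-1/4}$, while the true order is $m^{-1/2}\ln m$. The lower bounds also show that the general theorem of [11], in its randomized form, cannot be improved by more than logarithmic factors in $m,d,\delta$ under its own hypotheses. A larger gain has to use more about the algorithm.

What we use is that leave-one-out departs substantially from the training error mainly through *near ties* between distant hypotheses. Our central estimate bounds the probability of a near tie at each distance. Its closest predecessors are due to Caponnetto and Rakhlin [3], who showed that the almost-minimizers over a Donsker class have vanishing diameter, and to Ota [15], who bounds the near-maximizers of a Gaussian process uniformly over the drift. We need a finite-sample bound that holds for every penalty and has the right order at every distance.

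Section 2 collects notation and tools. Section 3 shows how error stability can be derived rather than assumed. Section 4 proves the near-tie estimate and applies it to the two families of algorithms. Section 5 gives the lower bounds, and Section 6 lists what remains open.

## 2 Preliminaries

Examples $z=\langle x,y\rangle$ are drawn independently from a distribution $P$ on $X\times\{0,1\}$. The class $H$ consists of boolean functions and has VC dimension at most $d$. We take $H$ countable to avoid questions of measurability. Throughout, $m\ge4$, $1\le d\le m$ and $0<\delta\le1/2$. The letters $C,c$ denote positive constants that may change from line to line, and are absolute unless stated otherwise.

For a function $w$ of an example, $Pw$ is its mean and $P_Sw$ is its average over the sample $S$. Let $\ell_h(z)$ be $1$ if $h$ errs on $z$ and $0$ otherwise. Put
$$\epsilon(h)=P\ell_h,\quad \hat\epsilon(h)=P_S\ell_h,\quad \mathrm{dist}(f,g)=P|\ell_f-\ell_g|,\quad \mathrm{dist}_S(f,g)=P_S|\ell_f-\ell_g|.$$
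We write $S+z$ for $S$ with $z$ added, and $S^i$ for $S$ with $z_i$ deleted. Samples have size $m$ unless stated otherwise. Algorithms ignore the order of the sample, and randomized algorithms use fresh random bits on every call. The leave-one-out estimate is
$$\hat\epsilon_{\rm cv}=\frac1m\sum_{i=1}^m\ell_{A(S^i)}(z_i).$$

**DEFINITION 2.1** *An algorithm $A$ has* error stability $(\beta_1,\beta_2)$ *if $\Pr[\,|\epsilon(A(S))-\epsilon(A(S^m))|>\beta_2]\le\beta_1$. Its* jump probability *is $\beta=\Pr[\,|\epsilon(A(S))-\epsilon(A(S^m))|>1/2]$.*

One function of distance governs all our estimates. Let $\omega(x)=\sqrt{x\ln(e/x)}$ for $x\le1$ and $\omega(x)=1$ for $x\ge1$, and set
$$M(t)=\sqrt{d/m}\;\omega(dt).$$
Then $M$ is nondecreasing, $M(t)\ge\sqrt{d/m}\,\omega(t)\ge t\sqrt{d/m}$ for $t\le1$, and
$$\frac{M(at)}{at}\le\frac1{\sqrt a}\cdot\frac{M(t)}t\qquad(a\ge1).\tag{3}$$
To relate $M$ to (2), put $x=\tau d^{3/2}/(\delta\sqrt m)$ and $t=\varphi(x)/d$. Then
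$$\delta\le\tau M(t)/t\le\sqrt2\,\delta.\tag{4}$$
Indeed, the middle expression equals $\delta$ if $x\ge1$. If $x<1$ it equals $\delta\sqrt{\ln(e/\varphi(x))/\ln(e/x)}$, and $x^2\le\varphi(x)\le x$. We shall also use
$$d\ln(e/t)/m\le Cd\,m^{-3/4}\le CM(t)\qquad(m^{-1/2}\le t\le1/d).\tag{5}$$

We rely on the following two published theorems.

**THEOREM 2.1** ([4, Corollary 5.1]) *Let $F$ be a countable class of functions with $|w|\le1$ and $Pw^2\le\sigma^2\le1$ for all $w\in F$. Let $a\ge e$ and $b\ge1$. Suppose that for every finitely supported probability measure and every $0<\alpha\le1$, the class $F$ is covered by at most $(a/\alpha)^b$ balls of $L_2$ radius $\alpha$. Then for samples of size $n$,*
$$\mathrm E\sup_{w\in F}|(P-P_S)w|\le C\left(\sigma\sqrt{\frac{b\ln(a/\sigma)}n}+\frac{b\ln(a/\sigma)}n\right).$$

**THEOREM 2.2** (One-inclusion prediction [9]) *For every boolean class of VC dimension at most $d$ and every $k$, there is a rule mapping $k$ labeled points to a boolean function, with the following property. For every target in the class and every distribution of the points, the expected error of the output is at most $2d/(k+1)$.*

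By Haussler's packing bound [8], the class $\{\ell_h\}$ meets the covering condition with $a=C$ and $b=2d$. Hence the class $\{\ell_f(1-\ell_g)\}$ meets it with $b=4d$. Taking $\sigma=1$, both classes have expected supremum at most $C\sqrt{d/m}$ when $n\ge m/2$. Set
$$V=\sqrt{(d+\ln(1/\delta))/m}.$$
The bounded differences inequality then shows that with probability at least $1-\delta/20$,
$$|\hat\epsilon(f)-\epsilon(f)|\le CV\quad\text{and}\quad|\mathrm{dist}_S(f,g)-\mathrm{dist}(f,g)|\le CV\qquad\text{for all }f,g\in H.\tag{6}$$

For a local version, let $\Delta_t(S)$ be the supremum of $|(P-P_S)w|$ over all $w=\ell_f(1-\ell_g)$ with $Pw\le t$.

**LEMMA 2.1** *For samples of size $n\ge m/2$ and all $t\ge m^{-1/2}$, we have $\mathrm E\Delta_t(S)\le CM(t)$.*

**PROOF:** If $t\ge1/d$, apply Theorem 2.1 with $\sigma=1$. Otherwise take $\sigma^2=t$. The first term is then at most $C\sqrt{d/m}\,\omega(t)$, and (5) bounds the second. □(Lemma 2.1)

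The last tool is the exchangeability identity familiar from stability arguments [1].

**LEMMA 2.2** *Let $u_S$ be a uniformly bounded function of an example that depends symmetrically on $S$. For a random sample $S$ of any size and an independent example $z$,*
$$\mathrm E\big[(u_S(z)-Pu_S)-(u_{S+z}(z)-Pu_{S+z})\big]=\mathrm E\big[(P-P_{S+z})u_{S+z}\big].$$

**PROOF:** The term $u_S(z)-Pu_S$ has mean zero. By symmetry, $\mathrm E\,u_{S+z}(z)=\mathrm E\,P_{S+z}u_{S+z}$. □(Lemma 2.2)

## 3 Sanity-Check Bounds via Corrective Changes

Kearns and Ron observed that deleting an example cannot help a minimizer on that example [11, Lemma 4.3]. The same observation underlies the stability results of Mukherjee et al. [12]. We use a somewhat stronger property.

**DEFINITION 3.1** *A deterministic algorithm $A$ is* corrective *if, whenever $A(S+z)\ne A(S)$, the hypothesis $A(S)$ errs on $z$ and $A(S+z)$ does not.*

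Each change gains a full unit of loss on the new example. Unless the true error also falls by nearly a full unit, the change contributes to overfitting, and the VC dimension limits the total amount of overfitting. This removes $\beta_2$ from the bound.

**THEOREM 3.1** *If $A$ is corrective and has jump probability $\beta$, then with probability at least $1-\delta$,*
$$|\hat\epsilon_{\rm cv}-\epsilon(A(S))|\le\big(C\sqrt{d/m}+\beta\big)/\delta.$$

**PROOF:** For a sample $S$ of any size $n\ge m/2$, write $g=A(S)$ and $g'=A(S+z)$. Lemma 2.2 with $u_S=\ell_{A(S)}$ gives
$$\mathrm E\big[\mathbf 1[g\ne g']\,(1-\epsilon(g)+\epsilon(g'))\big]\le C\sqrt{d/m}.\tag{7}$$
Take $n=m-1$. The integrand is nonnegative, and it is at least $1/2$ on a change that is not a jump. Thus $\Pr[g\ne g']\le C\sqrt{d/m}+\beta$.

On a sample of size $m$, the difference $\hat\epsilon_{\rm cv}-\hat\epsilon(A(S))$ is the fraction of $i$ with $A(S^i)\ne A(S)$. Therefore $\mathrm E|\hat\epsilon_{\rm cv}-\epsilon(A(S))|\le C\sqrt{d/m}+\beta$, and Markov's inequality applies. □(Theorem 3.1)

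To improve the dependence on $\delta$, we must count changes of each length separately. We first do so for classes in which the error cannot fall by nearly a full unit.

**DEFINITION 3.2** *For $0<\eta\le1$, the class $H$ is* $\eta$-narrow *if $|\epsilon(f)-\epsilon(g)|\le1-\eta$ for all $f,g\in H$. In statements about $\eta$-narrow classes, constants may depend on $\eta$.*

Any $H$ has the two $\frac14$-narrow subclasses
$$H_1=\{h:\epsilon(h)\le3/4\},\qquad H_2=\{h:\epsilon(h)\ge1/4\}.\tag{8}$$
Two hypotheses whose errors differ by at most $1/2$ lie together in one of them. This will reduce the general case to the narrow one.

**LEMMA 3.1** *Let $A$ be corrective over an $\eta$-narrow class. Let $S$ have size $n\ge m/2$, and put $g=A(S)$ and $g'=A(S+z)$. Then $\Pr[g\ne g']\le C\sqrt{d/m}$, and for every $t\ge m^{-1/2}$,*
$$\Pr[g\ne g',\ \mathrm{dist}(g,g')\le t]\le CM(t).$$

**PROOF:** The first claim follows from (7). It implies the second when $t>1/(32d)$, so assume $\sigma^2:=32dt\le1$.

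Draw an auxiliary sample $U$ of $k=\lfloor1/(2t)\rfloor$ examples, independently of $S$ and $z$. Apply Theorem 2.2 to the class $\{\ell_h\}$, and let $\tilde\ell_h$ be the output when $U$ is labeled by $\ell_h$. Call $h$ *good* if $P|\ell_h-\tilde\ell_h|\le\sigma^2$. The mean of this distance over $U$ is at most $4dt$, so each fixed $h$ is good with probability at least $7/8$. Let $w_h=\ell_h-\tilde\ell_h$ if $h$ is good, and $w_h=0$ otherwise. In either case $\ell_h-w_h$ is boolean.

Suppose $g\ne g'$. Then $\ell_g(z)-\ell_{g'}(z)=1$, and consequently
$$w_g(z)-w_{g'}(z)\ge0.$$
This difference equals $1$ if $g$ and $g'$ are both good and agree on $U$. When $\mathrm{dist}(g,g')\le t$, that happens with probability at least $1-\frac28-kt\ge\frac14$ over $U$. Also $|Pw_g-Pw_{g'}|\le2\sigma^2$ always. Apply Lemma 2.2 with $u_S=w_{A(S)}$ for fixed $U$, and then average over $U$:
$$\tfrac14\Pr[g\ne g',\ \mathrm{dist}(g,g')\le t]\le\mathrm E\sup_h|(P-P_{S+z})w_h|+2\sigma^2\Pr[g\ne g'].$$
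The last term is at most $C\,dt\sqrt{d/m}\le CM(t)$.

For fixed $U$, Sauer's lemma allows at most $(ek/d)^d\le(16e/\sigma^2)^d$ different functions $\tilde\ell_h$. So $\{w_h\}$ is contained in that many translates of $\{\ell_h\}$, together with the zero function. Its covering numbers are therefore at most $(C/(\sigma\alpha))^{2d}$. Since $Pw_h^2\le\sigma^2$, Theorem 2.1 and (5) bound the expected supremum by
$$C\left(\sqrt{dt}\,\sqrt{\frac{d\ln(e/(dt))}m}+\frac{d\ln(e/(dt))}m\right)\le CM(t).$$
□(Lemma 3.1)

## 4 Sharp Bounds via the Rarity of Near Ties

A *penalty* is a function $p:H\to\mathbb R$, not depending on the sample, that takes only finitely many values below any given level. The *cost* of $h$ on $S$ is
$$\mathrm{cost}_S(h)=p(h)+\sum_{z\in S}\ell_h(z).$$
Order the hypotheses by cost, breaking ties by a fixed enumeration of $H$. Every nonempty subset has a first element, and we let $g(S)$ be the first element of $H$. Adding $z$ can move $h'$ ahead of $h$ only if $h$ errs on $z$ and $h'$ does not. Hence $g(\cdot)$ is corrective, and so is the rule that picks the first element of any fixed subset.

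**THEOREM 4.1** *Let $H$ be $\eta$-narrow and let $p$ be any penalty. For all $\Lambda\ge1$ and $r\ge m^{-1/2}$,*
$$\Pr\big[\exists h:\ \mathrm{cost}_S(h)\le\mathrm{cost}_S(g(S))+\Lambda\ \text{ and }\ \mathrm{dist}(h,g(S))>r\big]\le C\Lambda\,\frac{M(r)}r .$$

We begin with ties that a single example can overturn. Call $h\ne g(S)$ a *rival* on $S$ if lowering its cost by $1$ would place it ahead of $g(S)$. Let $D(S)$ be the supremum of $\mathrm{dist}(h,g(S))$ over rivals, or $0$ if there are none. For $S$ of size $n$, define
$$q(S)=\Pr_z[g(S+z)\ne g(S)]+\frac1n\big|\{i:g(S^i)\ne g(S)\}\big|.$$

**LEMMA 4.1** *If $H$ is $\eta$-narrow, $n\ge m-1$ and $t\ge m^{-1/2}$, then*
$$\mathrm E\min\{D(S),t\}+\mathrm E\min\{q(S),t\}\le CM(t).$$

**PROOF:** Write $g=g(S)$. Any $g(S+z)$ or $g(S^i)$ different from $g$ is a rival on $S$. So when $D\le t$, every change counted by $q$ has length at most $t$. Lemma 3.1 at sizes $n$ and $n-1$ gives
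$$\mathrm E\big[q\,\mathbf 1[D\le t]\big]\le CM(t).\tag{9}$$

Conversely, let $h$ be a rival. Adding an example on which $g$ errs and $h$ does not will displace $g$. So will deleting an example on which $h$ errs and $g$ does not. Thus, when $D\le t$,
$$q\ge P[\ell_g(1-\ell_h)]+P_S[\ell_h(1-\ell_g)]\ge\mathrm{dist}(g,h)-\Delta_t(S).$$
With (9) and Lemma 2.1, this yields
$$\mathrm E\big[D\,\mathbf 1[D\le t]\big]\le CM(t).\tag{10}$$
Applying (10) at the scales $2^{j+1}t$ and using (3), we get
$$\Pr[D>t]\le\sum_{j\ge0}\frac{CM(2^{j+1}t)}{2^jt}\le\frac{CM(t)}t.$$
The lemma follows by adding $t\Pr[D>t]$ to each of (9) and (10). □(Lemma 4.1)

**PROOF (Theorem 4.1):** We may assume $r<1$. It suffices to treat hypotheses in the shell $r<\mathrm{dist}(h,g(S))\le2r$, since by (3) the bounds for $r,2r,4r,\dots$ sum geometrically.

Let $g=g(S)$, and let $f$ be the first element of the shell around $g$. Define
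$$\Gamma=\mathrm{cost}_S(f)-\mathrm{cost}_S(g),\qquad a=\max\{0,\Lambda+1-\Gamma\},\qquad v=\ell_f-\ell_g .$$
If the shell is empty, set $\Gamma=\infty$, $a=0$ and $v=0$. Note that $0\le a\le2\Lambda$. We must bound $\Pr[\Gamma\le\Lambda]$.

Let primes denote the same objects for $S'=S+z$, and put
$$Y=a\,(v(z)-Pv)-a'\,(v'(z)-Pv').$$
We have $v'=\ell_{f'}(1-\ell_{g'})-\ell_{g'}(1-\ell_{f'})$. Lemma 2.2 with $u_S=av$, followed by Lemma 2.1, therefore gives
$$\mathrm EY\le4\Lambda\,\mathrm E\Delta_{2r}(S')\le C\Lambda M(r).\tag{11}$$

We claim that if $g'=g$, then $Y\ge\eta|v(z)|\,\mathbf 1[\Gamma\le\Lambda]$. The shell is unchanged in this situation, and we may assume it is nonempty. Each of $|Pv|$, $|Pv'|$ and $|Pv-Pv'|$ is a difference of two true errors, and so is at most $1-\eta$. Recall also that $f'\ne f$ forces $\ell_f(z)=1$ and $\ell_{f'}(z)=0$. There are three cases.

1. *$f'=f$.* Then $\Gamma'=\Gamma+v(z)$, so $a-a'$ is zero or has the sign of $v(z)$. Hence $Y=(a-a')(v(z)-Pv)\ge\eta|a-a'|$. If $\Gamma\le\Lambda$, then $|a-a'|=|v(z)|$.

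2. *$f'\ne f$ and $\ell_g(z)=0$.* Then $v(z)=1$ and $v'(z)=0$. Also $\Gamma'=\mathrm{cost}_S(f')-\mathrm{cost}_S(g)\ge\Gamma$, so $a'\le a$. Hence
$$Y=(a-a')(1-Pv)+a'(1-Pv+Pv')\ge\eta a,$$
and $a\ge1$ if $\Gamma\le\Lambda$.

3. *$f'\ne f$ and $\ell_g(z)=1$.* Then $v(z)=0$ and $v'(z)=-1$. Also $\Gamma'\le\mathrm{cost}_{S'}(f)-\mathrm{cost}_{S'}(g)=\Gamma$, so $a'\ge a$. Hence
$$Y=(a'-a)(1+Pv')+a(1+Pv'-Pv)\ge0.$$

This proves the claim. When $g'\ne g$ we use only $a,a'\le2\Lambda$ and $|Pv|,|Pv'|\le2r$. In all cases, then,
$$Y\ge\eta|v(z)|\,\mathbf 1[\Gamma\le\Lambda]-3\Lambda\,\mathbf 1[g'\ne g]\,\big(|v(z)|+|v'(z)|+4r\big).\tag{12}$$

The first term has mean at least $\eta r\Pr[\Gamma\le\Lambda]$. For the subtracted terms, conditioning on $S$ gives
$$\mathrm E\big[\mathbf 1[g'\ne g]\,|v(z)|\big]\le\mathrm E\min\{q(S),2r\}.$$
Averaging over which member of $S'$ was added last gives
$$\mathrm E\big[\mathbf 1[g'\ne g]\,|v'(z)|\big]\le\mathrm E\min\{q(S'),P_{S'}|v'|\}\le\mathrm E\min\{q(S'),2r\}+2\,\mathrm E\Delta_{2r}(S').$$
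Both bounds are at most $CM(r)$ by Lemmas 4.1 and 2.1. Finally, $r\Pr[g'\ne g]\le Cr\sqrt{d/m}\le CM(r)$ by Lemma 3.1. Taking expectations in (12) and comparing with (11), we obtain $\eta r\Pr[\Gamma\le\Lambda]\le C\Lambda M(r)$. □(Theorem 4.1)

Both applications work at the distance
$$s=K(\rho(\tau)+V),$$
where $K\ge2$ is a large constant. Note that $s\ge2m^{-1/2}$. If $s<1$, then (3) and (4) give $\tau M(s)/s\le\delta\sqrt{2/K}$.

Call an event *negligible* if its probability is at most $\delta/20$. When $s<1$, our choice of $K$ makes each event of probability $C\tau M(s)/s$ below negligible. Each proof discards fewer than twenty negligible events, one of which is the failure of (6).

### 4.1 Application to Training Error Minimization

An arbitrary minimizer need not be corrective, because it may break ties differently on each sample. We handle this by comparing it with $g(\cdot)$.

**THEOREM 4.2** *Let $A$ be any algorithm, deterministic or randomized, that minimizes the training error over $H$. Then with probability at least $1-\delta$,*
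$$|\hat\epsilon_{\rm cv}-\epsilon(A(S))|\le C\,R(1).$$
*If $A$ instead minimizes the cost for an arbitrary penalty and has jump probability $\beta$, the same holds with the bound $C(R(1)+\beta/\delta)$.*

**PROOF:** Take $\tau=1$, so that $V\le s\le CR(1)$. We may assume $s<1$. Write $h=A(S)$ and $h^i=A(S^i)$. By (6), it suffices to bound the fraction of indices $i$ for which $h$ and $h^i$ disagree on $z_i$.

The fraction of $i$ with $|\epsilon(h)-\epsilon(h^i)|>1/2$ has mean $\beta$. Outside a negligible event it is at most $20\beta/\delta$. If the penalty is zero, there are no such indices. Indeed, the training errors of $h$ and $h^i$ on $S$ then differ by at most $1/m$, so by (6) their true errors differ by at most $1/m+CV\le1/4+C/K\le1/2$.

For every other index, $h$ and $h^i$ lie together in one of the subclasses (8). Fix a nonempty subclass $H_j$, and define $g$, $D$ and $q$ relative to it. If $h\notin H_j$, this subclass contributes nothing. Otherwise its contribution is at most
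$$\mathrm{dist}_S(h,g(S))+q(S)+\frac1m\sum_i\mathbf 1\big[h^i\in H_j,\ \ell_{h^i}(z_i)\ne\ell_{g(S^i)}(z_i)\big].\tag{13}$$

By Theorem 4.1, outside a negligible event, every member of $H_j$ whose cost on $S$ is within $1$ of that of $g(S)$ lies within distance $s$ of $g(S)$. This applies to $h$, to each $g(S^i)$, and to each $h^i\in H_j$. So the first term of (13) is at most $s+CV$. By Lemma 4.1 and Markov's inequality, the second is at most $s$ outside a negligible event.

For the third term, we may now insert the condition $\mathrm{dist}(h^i,g(S^i))\le2s$ into each indicator without changing its value. Call the resulting average $J$. If $h^i\in H_j$, then $h^i$ minimizes the cost on $S^i$ over $H_j$, so it is either $g(S^i)$ or a rival on $S^i$. Since $z_i$ is independent of $(S^i,h^i)$, Lemma 4.1 gives
$$\mathrm EJ\le\mathrm E\min\{D(S^1),2s\}\le CM(s).$$
Thus $J\le s$ outside a negligible event, and (13) is at most $Cs$. □(Theorem 4.2)

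In particular, leave-one-out obeys the bound $O(V)$ that holds for the training error, with its logarithmic dependence on $1/\delta$, until $\delta$ falls to roughly $(d^3/m)^{1/4}$.

### 4.2 Application to Bayesian Algorithms

As in [11], the *Bayesian algorithm* with prior $\pi$ and temperature $T>0$ draws its hypothesis from the posterior
$$Q_S(h)\ \propto\ \pi(h)\exp\Big(-\frac1T\sum_{z\in S}\ell_h(z)\Big).$$
We discard hypotheses of prior zero. The limit $T=0$ minimizes the training error and is covered by Theorem 4.2.

Put $\theta=1-e^{-1/T}$, so that $1/(2\tau)\le\theta\le1/\tau$. Adding one example changes each posterior probability by a factor between $e^{-1/T}$ and $e^{1/T}$. If $B$ is the set of hypotheses that err on $z$, direct calculation gives
$$Q_S(B)-Q_{S+z}(B)=\theta\,Q_S(B)\,Q_{S+z}(H\setminus B).\tag{14}$$
Consequently, given $S$, the mean of $\hat\epsilon_{\rm cv}$ exceeds the posterior mean of $\hat\epsilon$ by exactly
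$$W=\frac\theta m\sum_i\sum_{h,f}Q_{S^i}(h)\,Q_S(f)\,\ell_h(z_i)\,(1-\ell_f(z_i)).\tag{15}$$

To apply our results we represent the posterior by a random penalty. This is the classical exponential race, or Gumbel-max, construction (see Yellott [17]). Let $E_h$ be independent exponential variables of mean $1$, and set $p(h)=T\ln(E_h/\pi(h))$. Since $\sum_h\Pr[E_h\le b\pi(h)]\le b$ for every $b$, the Borel–Cantelli lemma shows that $p$ is almost surely a penalty.

**LEMMA 4.2** *For fixed $S$, $z$ and $h\ne f$,*
$$\Pr_p[g(S)=h,\ g(S+z)=f]=\theta\,Q_S(h)\,Q_{S+z}(f)\,\ell_h(z)(1-\ell_f(z)).$$

**PROOF:** The times $\exp(\mathrm{cost}_S(h)/T)$ are independent exponentials with rates proportional to $Q_S(h)$. The earliest belongs to $g(S)$, which therefore has law $Q_S$. Adding $z$ multiplies the times in $B$ by $e^{1/T}$. So the only possible change is from the winner within $B$ to the winner outside $B$, and its probability is (14).

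If both sets are nonempty, these two winners are independent of each other and of their times. Their laws are $Q_S$ conditioned on $B$, and $Q_{S+z}$ conditioned on $H\setminus B$. Multiplying gives the formula. □(Lemma 4.2)

Let $\mathrm{spr}_S(r)$ be the probability that two independent draws from $Q_S$ are more than $r$ apart. The next lemma shows that even a very small posterior mass at a large distance is unlikely.

**LEMMA 4.3** *If $H$ is $\eta$-narrow, $r\ge2m^{-1/2}$ and $0<\mu\le1$, then*
$$\Pr[\mathrm{spr}_S(r)>\mu]\le C\big(1+T\ln(3/\mu)\big)M(r)/r.$$

**PROOF:** Fix $S$ with $\mathrm{spr}_S(r)>\mu$. By the triangle inequality, the complement of every closed ball of radius $r/2$ has posterior mass at least $\mu/2$.

Rescale the race so that its rates are $Q_S(h)$. The winning time $t_0$ is exponential with rate $1$, independently of the winner. Given both, the further wait for a hypothesis more than $r/2$ from the winner is exponential, with a rate $\lambda\ge\mu/2$ that depends only on the winner. With probability $1/2$ this wait is at most $t_0/\lambda$. The two costs then differ by at most $T\ln(1+1/\lambda)\le T\ln(3/\mu)$.

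Now apply Theorem 4.1 at distance $r/2$, with $\Lambda=1+T\ln(3/\mu)$, and average over $p$. □(Lemma 4.3)

At high temperature we also need a generalization bound that does not involve $d$. The following argument is known from differential privacy (Dwork et al. [7]).

**LEMMA 4.4** *Outside a negligible event, $\big|\sum_hQ_S(h)(\hat\epsilon(h)-\epsilon(h))\big|\le2/T+C\sqrt{\ln(1/\delta)/m}$.*

**PROOF:** Draw $h$ from $Q_S$. Given $h$ and $S^i$, the density of $z_i$ with respect to $P$ is proportional to $Q_{S^i+z}(h)$, and so is at least $e^{-2/T}$. Hence the mean of $\ell_h(z_i)$ given $h,z_1,\dots,z_{i-1}$ is within $2/T$ of $\epsilon(h)$. Applying Hoeffding's lemma $m$ times gives, for $\lambda>0$ and either sign,
$$\mathrm E\exp\big(\pm\lambda(\hat\epsilon(h)-\epsilon(h))\big)\le\exp\big(2\lambda/T+\lambda^2/(8m)\big).$$
Jensen's inequality moves the average over $h$ into the exponent. Markov's inequality with the best $\lambda$ finishes the proof. □(Lemma 4.4)

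We can now prove the main result. Write $\bar\epsilon(S)=\sum_hQ_S(h)\epsilon(h)$ for the posterior mean of the true error.

**THEOREM 4.3** *Let $A$ be a Bayesian algorithm over $H$ with any prior and any temperature $T>0$.*

*(a) If $A$ has jump probability $\beta$, then with probability at least $1-\delta$,*
$$|\hat\epsilon_{\rm cv}-\bar\epsilon(S)|\le C\Big(R(\tau)+\frac\beta{\tau\delta}\Big).$$

*(b) If $A$ has error stability $(\beta_1,\beta_2)$ with $\beta_2\le1/4$, then with probability at least $1-\delta$,*
$$|\hat\epsilon_{\rm cv}-\epsilon(A(S))|\le C\Big(R(\tau)+\min\{\beta_2,\rho(\tau)\}+\frac{\beta_1}\delta\Big).$$

**PROOF:** (a) Given $S$, the $m$ tests are independent. By Hoeffding's inequality, outside a negligible event, $\hat\epsilon_{\rm cv}$ is within $C\sqrt{\ln(1/\delta)/m}$ of its conditional mean. By (6) and Lemma 4.4, the posterior means of $\hat\epsilon$ and $\epsilon$ differ by at most $CR(\tau)$. Since $\min\{s,1\}/\tau\le CR(\tau)$, it remains to show that
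$$W\le C(\min\{s,1\}+\beta/\delta)/\tau.$$
As $W\le\theta$, we may assume $s<1$.

Suppose first that $H$ is narrow. Split (15) into $W_{\rm near}+W_{\rm far}$, according to whether $\mathrm{dist}(h,f)\le s$. By Lemma 4.2, $\mathrm EW_{\rm near}$ is the probability that the $m$th example changes $g(\cdot)$ by a distance of at most $s$. Lemma 3.1, applied for each $p$, bounds this by $CM(s)$. Hence $W_{\rm near}\le s/\tau$ outside a negligible event.

For the far part, apply Lemma 4.3 with $r_j=2^js$ and $\mu_j=4^{-j}e^{-1/T}$, for all $j\ge0$. By (3), the failure probabilities sum to at most
$$C\tau\sum_{j\ge0}(j+1)2^{-j/2}\,\frac{M(s)}s\le C\tau\frac{M(s)}s .$$
So outside a negligible event,
$$\sum_{\mathrm{dist}(h,f)>s}Q_S(h)Q_S(f)\,\mathrm{dist}(h,f)\le\sum_{j\ge0}2^{j+1}s\,\mu_j=4s\,e^{-1/T}.\tag{16}$$
For these pairs, (6) gives $\mathrm{dist}_S\le2\,\mathrm{dist}$, because $s\ge KV$. Using $Q_{S^i}(h)\le e^{1/T}Q_S(h)$ in (15), we obtain $W_{\rm far}\le8\theta s$. Thus $W\le9s/\tau$.

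For general $H$, the pairs with $|\epsilon(h)-\epsilon(f)|>1/2$ contribute at most $\theta\beta$ to $\mathrm EW$. Outside a negligible event they contribute at most $20\beta/(\tau\delta)$ to $W$. Every other pair lies in one of the subclasses (8). Conditioning the prior on that subclass can only increase $Q_{S^i}(h)$ and $Q_S(f)$. By the narrow case, these pairs contribute at most $18s/\tau$ in all. This proves (a).

(b) Since $\beta\le\beta_1$, it remains to bound $|\epsilon(h)-\bar\epsilon(S)|$ for $h$ drawn from $Q_S$. Let $f$ be a second, independent draw. Comparing both with $A(S^m)$ shows that $\Pr[|\epsilon(h)-\epsilon(f)|>2\beta_2]\le2\beta_1$. So outside a negligible set of pairs $(S,h)$, the hypotheses $f$ with $|\epsilon(h)-\epsilon(f)|>2\beta_2$ have posterior mass at most $40\beta_1/\delta$. In particular,
$$|\epsilon(h)-\bar\epsilon(S)|\le2\beta_2+40\beta_1/\delta.\tag{17}$$

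We next show that $2\beta_2$ may be replaced by $22s$. Assume $s<1$, and again start with narrow $H$. Let $Z(h)=\sum_fQ_S(f)\,\mathrm{dist}(h,f)$. When (16) holds, $Z$ has posterior mean at most $5s$, so $Z\le10s$ on at least half the posterior mass. Since $|Z(h)-Z(f)|\le\mathrm{dist}(h,f)$, it follows that
$$Q_S(Z>11s)\le2\,\mathrm{spr}_S(s).$$
Integrating Lemma 4.3 over $\mu$ gives $\mathrm E\,\mathrm{spr}_S(s)\le C\tau M(s)/s$. Hence $Z(h)\le11s$ outside a negligible event.

For general $H$, each $f$ with $|\epsilon(h)-\epsilon(f)|\le2\beta_2\le1/2$ shares a subclass (8) with $h$. On each subclass, $Q_S$ is dominated by the conditioned posterior, and this applies to the draws of both $h$ and $f$. Since $|\epsilon(h)-\epsilon(f)|\le\mathrm{dist}(h,f)$, the narrow case gives
$$|\epsilon(h)-\bar\epsilon(S)|\le22s+40\beta_1/\delta.\tag{18}$$

If $\tau\sqrt{d/m}>1$, then $\rho(\tau)=1$ and (17) proves (b). Otherwise $V\le R(\tau)$, and the smaller of (17) and (18) proves (b). □(Theorem 4.3)

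In the unrealizable case, the stability assumptions can be dropped entirely.

**COROLLARY 4.1** *Suppose every $h\in H$ has $\epsilon(h)\ge\eta>0$, and allow $C$ to depend on $\eta$. Then Theorems 4.2 and 4.3(a) hold without their terms in $\beta$. Moreover, every Bayesian algorithm satisfies $|\hat\epsilon_{\rm cv}-\epsilon(A(S))|\le C(V+\rho(\tau))$ with probability at least $1-\delta$.*

**PROOF:** The class $H$ is itself $\eta$-narrow, so the preceding proofs apply without the split (8), which was the only source of $\beta$. For the last claim, combine part (a) with $|\epsilon(h)-\bar\epsilon(S)|\le Z(h)\le11s$. □(Corollary 4.1)

## 5 Lower Bounds

We now show that each term of $R(\tau)$ is needed.

**THEOREM 5.1** *There are absolute constants $c,\delta_0>0$ such that the following holds for all $m\ge4$, $1\le d\le m$, $T\ge0$ and $0<\delta\le\delta_0$. There are a distribution and a finite class of VC dimension at most $d$, all of whose members have error exactly $1/2$, for which the Bayesian algorithm with uniform prior and temperature $T$ satisfies*
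$$\Pr\big[\,|\hat\epsilon_{\rm cv}-1/2|\ge c\min\{1,R(\tau)\}\big]\ge\delta.$$

These algorithms have error stability $(0,0)$. At $T=0$ the algorithm picks a uniformly random training error minimizer.

We use the standard binomial estimate that, for an absolute constant $0<c_0<1$,
$$\Pr\big[\mathrm{Bin}(k,\tfrac12)\ge k/2+c_0\sqrt{kx}\,\big]\ge c_0e^{-x}\qquad(k\ge1,\ 0\le x\le k).\tag{19}$$
The main construction develops the tied vote of [11, Theorem 5.1]. It holds many elections at once, each with many candidates.

**LEMMA 5.1** *There are absolute constants $K_0,c_1>0$ with the following property. If $T>0$ and $K_0\tau V\le t\le1$, then there is an instance of the kind described in Theorem 5.1, depending only on $d$ and $t$, for which*
$$\Pr\Big[\hat\epsilon_{\rm cv}-\frac12\ge\frac t{448\,\tau}\Big]\ge c_1\min\Big\{1,\frac{\tau M(t)}t\Big\}-\delta.$$

**PROOF:** All labels are $0$. The inputs are uniformly distributed and are divided into $B$ equal blocks. A hypothesis chooses one of $N\ge2$ *options* in each block. There are two designs.

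- *If $t>1/(2d)$*, let $B=\min\{d,\lfloor1/t\rfloor\}$, $N=2^{\lfloor d/B\rfloor}$ and $n=m/B$. An input consists of a block and bits $\xi_1,\dots,\xi_N$. Option $j$ outputs $\xi_j$. The class has at most $2^d$ members. Each block is regarded as a single *cell*.
- *If $t\le1/(2d)$*, let $B=d$, $N=\lfloor1/(dt)\rfloor$ and $n=m/(BN)$. An input consists of a block, one of $N$ *cells* in that block, and bits $\xi_0,\xi_1$. Option $j$ outputs $\xi_1$ in cell $j$ and $\xi_0$ elsewhere. No two inputs of the same block are shattered.

In both designs the VC dimension is at most $d$, every hypothesis has error $1/2$, and the expected number of examples per cell is $n\in[tm,2tm]$. Substituting the parameters gives
$$B\sqrt{(\ln N)/n}\ge c\,M(t)/t.\tag{20}$$

Since $V\le1$, we have $n\ge K_0Vm\ge K_0\max\{d+\ln(1/\delta),\sqrt m\}$, and hence $n\ge(K_0/4)\ln(BN/\delta)$. For large $K_0$, Chernoff bounds show that each of the following fails with probability at most $\delta/4$.

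(i) Every cell receives between $n/2$ and $2n$ examples.

(ii) In every block, for all distinct options $j,j'$, there are at least $n/8$ examples on which $j$ is right and $j'$ is wrong.

*The probability of a near tie.* Condition on cell counts satisfying (i), and fix a block. The number of mistakes of option $j$ is a quantity common to all options, minus
$$X_j\sim\mathrm{Bin}(n_j,\tfrac12)-n_j/2,\qquad n/2\le n_j\le4n.$$
In the first design, $n_j$ is the size of the block. In the second, $X_j$ is the sum of $\xi_0-\xi_1$ over cell $j$, and $n_j$ is twice the size of that cell. These variables are independent across options and blocks.

Let $y=c_0\sqrt{(n\ln N)/2}$. By (19), each $X_j$ is at least $y$ with probability at least $c_0/N$. So the event $F$ that the two largest are both at least $y$ has probability at least $c$. For $x\ge y$ in the support of $X_j$,
$$\frac{\Pr[X_j=x+1]}{\Pr[X_j=x]}=\frac{n_j/2-x}{n_j/2+x+1}\le e^{-y/(2n)}.$$
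Put $k=\lfloor\tau\rfloor$ and $Y_j=\max_{j'\ne j}X_{j'}$. Conditioning on $Y_j$ gives
$$\sum_j\Pr[Y_j\ge y,\ X_j>Y_j+k]\le e^{-ky/(2n)}\sum_j\Pr[X_j>Y_j\ge y]\le e^{-ky/(2n)}\Pr[F].$$
The left side is the probability that $F$ holds and the best option leads by more than $k$. Hence the best two options are within $k$ mistakes of each other with probability at least
$$c\big(1-e^{-ky/(2n)}\big)\ge c\min\big\{1,\tau\sqrt{(\ln N)/n}\big\}.$$
By independence of the blocks and (20), some block has such a near tie with probability at least $c_1\min\{1,\tau M(t)/t\}$. Here the constant also absorbs the probability of (i).

*The effect of a near tie.* Suppose a block has a near tie and (ii) holds. The posterior is a product over blocks. Let $Q$ be its marginal on the options of this block. For an example $z_i$ in the block, let $b_i$ and $b_i'$ be the probabilities of erring on $z_i$ under $Q_S$ and $Q_{S^i}$. Then
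$$b_i'=\frac{b_ie^{1/T}}{1-b_i+b_ie^{1/T}}\ge b_i,$$
and $z_i$ contributes $\theta b_i'(1-b_i)/m$ to $W$.

If every option has $Q(j)\le1/2$, then (ii) gives
$$\sum_ib_i'(1-b_i)\ge\frac n8\sum_{j\ne j'}Q(j)Q(j')\ge\frac n{16}.$$
Otherwise the best option has mass above $1/2$, and the runner-up has mass at least $e^{-k/T}/2$. Consider the at least $n/8$ examples on which the best option is right and the runner-up is wrong. For these, $1-b_i\ge1/2$. Also $b_ie^{1/T}\ge1/(2e)$, because $k-1\le T$, and so $b_i'\ge1/7$.

In both cases $W\ge\theta n/(112m)\ge t/(224\tau)$. By (6) and Hoeffding's inequality, $\hat\epsilon_{\rm cv}\ge1/2+W-CV$ except with probability $\delta/2$. For large $K_0$ we have $CV\le t/(448\tau)$, which proves the lemma. □(Lemma 5.1)

**PROOF (Theorem 5.1):** Assume first that $T>0$. Let $R_1,R_2,R_3$ be the three terms of $R(\tau)$, in the order of (2). It suffices to attain the order of each of $\min\{1,R_1\}$, $R_2$ and $R_3$ by some instance, skipping any term that is dominated by earlier ones.

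*The first term.* Take a single hypothesis of error $1/2$, so that $m\hat\epsilon_{\rm cv}$ is binomial. By (19) with $x=\min\{m,\frac12\ln(1/\delta)\}$, a deviation of $c\min\{1,R_1\}$ has probability at least $c_0\sqrt\delta$. This is at least $\delta$ if $\delta_0\le c_0^2$.

*The second term.* Let $\gamma_0$ be a small absolute constant. If $\gamma_0^2m/\tau^2<1$, then $R_2\le C/\sqrt m$, which is dominated by the first term. Otherwise replace $d$ by $\min\{d,\lfloor\gamma_0^2m/\tau^2\rfloor\}$ for this step. The new value satisfies $\sqrt{d/m}\ge cR_2$ and $\gamma:=\tau\sqrt{d/m}\le\gamma_0$.

Use the first design with one block and $2^d$ options. The training errors are independent, and distinct hypotheses are at distance $1/2$. Put $c_2=c_0\sqrt{\ln2}/4$. We have three facts.

- By (19), with probability at least $c_0/2$, the smallest training error is at most $1/2-4c_2\sqrt{d/m}$.
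- With probability at least $1-c_0/8$, all training errors are within $C\sqrt{d/m}$ of $1/2$.
- By Lemma 4.3, $\mathrm{spr}_S(1/4)\le\gamma^2e^{-1/T}$ except with probability $C\gamma\ln(3/\gamma^2)$. This is at most $c_0/8$ for small $\gamma_0$.

When all three events hold, (15) gives $W\le\theta e^{1/T}\mathrm{spr}_S(1/4)\le\gamma\sqrt{d/m}$. Moreover, the best option has posterior mass at least $1-\gamma^2$. For small $\gamma_0$, the conditional mean of $\hat\epsilon_{\rm cv}$ is therefore at most $1/2-2c_2\sqrt{d/m}$. Hoeffding's inequality yields
$$\Pr\big[\hat\epsilon_{\rm cv}\le1/2-c_2\sqrt{d/m}\,\big]\ge\frac{c_0}4\big(1-e^{-2c_2^2}\big),$$
and we take $\delta_0$ below this constant.

*The third term.* Let $t=c_3\rho(\tau)$, where $c_3=\min\{1,c_1^2/4\}$. By (3) and (4), $\tau M(t)/t\ge2\delta/c_1$. If $t\ge K_0\tau V$ and $\delta_0\le c_1/2$, Lemma 5.1 gives a deviation of $cR_3$ with probability at least $\delta$. If $t<K_0\tau V$, then $R_3\le C\min\{V,1/\tau\}$, which is dominated by the first two terms.

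Finally, the chosen instance is finite and is the same for all $0<T\le1$. The law of $\hat\epsilon_{\rm cv}$ on $\{0,1/m,\dots,1\}$ converges to its law at $T=0$ as $T\downarrow0$. So the conclusion also holds at $T=0$. □(Theorem 5.1)

Three remarks complete the picture.

First, the lower bound at $T=0$ also holds for a deterministic minimizer. Append to each input a tag from a large finite set, ignored by the hypotheses, so that the samples $S^i$ are distinct with probability at least $1-\delta$. Choose in advance an independent uniform minimizer for every possible unordered sample. Applying the theorem with $2\delta$ and averaging over these choices gives the claim. Thus Theorem 4.2 has the exact worst-case order for deterministic algorithms as well.

Second, choosing $T=\max\{1,\delta\sqrt m/d^{3/2}\}$ makes $R_3=\min\{1,\sqrt{d/m}/\delta\}$. The resulting algorithm is perfectly error stable. By (6) and Hoeffding's inequality, its leave-one-out estimate is at least its training error minus $C\sqrt{(d+\ln m)/m}$, except with probability $m^{-1/2}$. So the general bound [11, Theorem 4.4] is tight up to logarithms for every $m$, $d$ and $\delta\le\delta_0$, although the temperature that shows this depends on $\delta$.

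Third, the jump probability cannot be omitted for arbitrary penalties and classes. Let $h_0$ be always right, with penalty $m-1/2$, and let $h_1$ be always wrong, with penalty $0$. The minimizer outputs $h_1$ on $m-1$ examples and $h_0$ on $m$ examples. Its true error is $0$, while its leave-one-out estimate is $1$.

## 6 Extensions and Open Problems

The rate $R(\tau)$ is exact in the worst case over classes and distributions. We have not shown that the accompanying stability terms are optimal. In particular, at high temperature the error of one posterior draw may be closer to its mean than $\min\{\beta_2,\rho(\tau)\}$ suggests. The best dependence on $\eta$ in Corollary 4.1 is also open, and particular classes may admit better rates than our constructions do.

Theorem 4.1 allows any tolerance $\Lambda$, so it should be useful for algorithms that only approximately minimize the training error. We do not know the exact leave-one-out rate for those algorithms. Finally, Lemma 3.1 depends on the loss being boolean, and sharp bounds for real-valued losses appear to need a different argument.
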